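# Count the Slots: Exact Representation Limits of Deep Soft Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Soft Mixture of Experts (Soft MoE) layer applies its experts to mixtures of tokens, called slots. With large experts and enough depth, one might expect a few slots to do the work of many tokens. We determine how far this is possible. We study networks on $m$ real-valued tokens in which the experts are arbitrary functions. Everything else, including routers, attention, normalization and residual connections, has any fixed size and arbitrary real weights. Suppose that slots and input tokens have the same dimension $d$. We give an explicit, rapidly oscillating tokenwise target, depending on that fixed size, on which every network with $N<m$ slots in total has relative squared error at least $1-N/m-\varepsilon$. Any network that comes close to this bound nearly agrees with a hard router that processes $N$ tokens and drops the rest. We also prove that universal approximation in $L^2$ requires $2m-1$ slots for sequence-to-sequence maps, and $m$ slots for maps with one output token. For $m,d\ge2$, all these bounds are attained by one or two Soft MoE layers with positional embeddings.

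## 1 Introduction

Mixture of Experts (MoE) layers let a model hold many parameters without applying all of them to every token. The Sparse MoE [2] does this by sending each token to a few experts. The Soft MoE [3] instead forms convex combinations of the tokens, called *slots*, applies one expert to each slot, and distributes the results back to the tokens. The number of slots can be chosen independently of both the sequence length and the size of the experts.

Chung, Malik, Schneider, Li and Singh [1] showed that these choices are not interchangeable. A Soft MoE layer with one Lipschitz expert, followed by any Lipschitz head, cannot approximate the Euclidean norm over the whole input space. Their experiments suggest that many small experts are better than a few large ones at equal parameter count. Their theorem concerns one expert in one layer. It does not cover residual connections or normalization, and they leave the theory of multiple experts open.

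Deep networks are harder to analyze because the experts interact with the routers. An early expert can write any function of its slot into the residual stream, and so control what later experts see. It can also pack a great deal of information into one real number. Indeed, about $\log_2 P$ adaptively chosen continuous measurements locate a point of $\mathbb R^P$ to any accuracy [10], so a topological dimension count is not enough.

We obtain exact answers by using the fact that the part of the network outside the experts performs a bounded number of elementary operations. We call this part the *backbone*. Fix any bound on its size, and let slots have the dimension $d$ of an input token. Our contributions are the following.

- On an explicit tokenwise target, whose frequency depends on the backbone size, the best relative squared error with $N<m$ slots is $1-N/m$, up to any prescribed $\varepsilon$. The size of the experts and the distribution of slots over layers do not enter the lower bound.
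- On this target, every nearly optimal network is close in $L^2$ to a map that computes the target on an input-dependent set of $N$ tokens and outputs zero on the others.
- For $L^2$ universal approximation of maps from $m$ tokens to $q\le m$ tokens, the least number of slots is exactly $m+q-1$.

The lower bounds allow attention, normalization, residual connections, unbounded weights and discontinuous experts. The matching constructions assume $m,d\ge2$, and use only positional embeddings and Soft MoE layers with ReLU experts.

## 2 Problem Formulation

### 2.1 Preliminaries

The input $X\in\mathbb R^{m\times d}$ has rows $x_1,\dots,x_m$. We write $\Omega=(0,1)^{m\times d}$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

A Soft MoE layer has a router $\Phi\in\mathbb R^{d\times n}$ and experts $f_1,\dots,f_n:\mathbb R^d\to\mathbb R^d$. Let $D(X)$ be the softmax of $X\Phi$ within each column, and $C(X)$ its softmax within each row. Slot $j$ is $\sum_iD(X)_{ij}x_i$, and row $i$ of the output is
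$$\mathrm{sMoE}(X)_i=\sum_{j=1}^nC(X)_{ij}\,f_j\Big(\sum_{i'=1}^mD(X)_{i'j}\,x_{i'}\Big).$$
A *residual* layer computes $X+\mathrm{sMoE}(X)$. A *positional embedding* adds a freely chosen constant matrix to $X$.

Our lower bounds hold for the following larger class.

**Definition 1.** A *network with $N$ slots of width $r$* is a straight-line program on the input $X$ with two kinds of steps.

- An *elementary gate* outputs a real constant, or applies one of
$$a+b,\quad ab,\quad 1/a,\quad \sqrt a,\quad e^a,\quad \operatorname{erf}a,\quad \operatorname{sign}a$$
to earlier values. We set $1/0=0$, and $\sqrt a=0$ for $a\le0$.
- An *expert call* applies an arbitrary Borel function $\mathbb R^r\to\mathbb R^r$ to $r$ earlier values, which form its slot. There are $N$ such calls.

Designated values form the output. The *size* is the total number of real values: inputs, gate outputs and expert outputs. A program without expert calls is *plain*.

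The size counts nothing inside an expert. The elementary gates express attention, layer normalization, residual connections, ReLU, GELU, top-$k$ selection, and the matrices $C$ and $D$. So a transformer of hidden dimension $r$, with $L$ Soft MoE layers of $n$ slots each, has $N=Ln$. An expert that is a constant function belongs to the backbone and uses no slot.

### 2.2 Our Investigation

A Soft MoE layer usually replaces a feedforward layer, whose job is to apply one function to every token. A hard router that makes $N$ expert calls can do this job for $N$ tokens. A soft router involves every token in every call, and later layers might separate the results again. This suggests a first question.

> *Q1: Can mixing, depth and large experts make $N$ slots do the work of more than $N$ tokens?*

General targets also require information to move between tokens, and here mixing should help. We therefore ask for the point at which the number of slots stops being a constraint.

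> *Q2: How many slots are needed before enlarging the experts suffices for every continuous target?*

Section 3 answers Q1, and Section 4 answers Q2.

## 3 One Slot Serves One Token

For a frequency $\omega\ge1$, define $h:\mathbb R^d\to\mathbb R^d$ by
$$h(x)=\Big(\sqrt2\,\cos\big(\omega\cdot\operatorname{dist}(\omega x,\mathbb Z^d)^2\big),\,0,\dots,0\Big).$$
Let $H(X)$ have rows $h(x_1),\dots,h(x_m)$. For $I\subseteq\{1,\dots,m\}$, let $H_I(X)$ keep the rows in $I$ and set the others to zero.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $s>md$, $\varepsilon\in(0,1/2)$ and $\omega\ge(1/\varepsilon)^{s^c}$. Let $X$ have a density on $\Omega$ that is at most $2^s$ and is computed by a plain program of size at most $s$, such as the uniform density. Then $\big|\mathbb E\|H(X)\|^2-m\big|\le\varepsilon$, and:*

*(a) Let $M:\Omega\to\mathbb R^{m\times d}$ be any network of size at most $s$ with $N$ slots of width $r$. If $k=\lfloor Nr/d\rfloor<m$, then*
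$$\mathbb E\|M(X)-H(X)\|^2\ \ge\ m-k+(1-\varepsilon)\,\mathbb E\min_{|I|=k}\|M(X)-H_I(X)\|^2-\varepsilon. \tag{1}$$

*(b) Let $d\ge2$ and $0\le k\le m$. A positional embedding followed by one Soft MoE layer achieves $\mathbb E\|M(X)-H(X)\|^2\le m-k+\varepsilon$. The layer has $k$ ReLU experts of size $\operatorname{poly}(d,\log\omega)$, and one expert that is identically zero.*

The proof is in Appendices A and B. We now describe its consequences.

**Slots Versus Parameters.** Take $r=d$, so that $k=N$. The zero predictor has error about $m$, and each slot removes one unit of it. In particular, $L$ layers with $n$ slots each have relative error at least $1-Ln/m-O(\varepsilon)$. At the smallest allowed $\omega$, the experts in (b) have size polynomial in $s$ and $\log(1/\varepsilon)$. Thus, for small $\varepsilon$, a single layer with $N+1$ such experts beats every size-$s$ network with $N<m$ arbitrary experts.

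**Optimal Networks Select Tokens.** If $M$ has error at most $m-k+\alpha$, then (1) gives
$$\mathbb E\min_{|I|=k}\|M(X)-H_I(X)\|^2\le2(\alpha+\varepsilon).$$
So a nearly optimal network cannot give every token a partial answer. It must compute almost the same function as a hard selection of $k$ tokens, as in expert-choice routing [4]. This kind of specialization follows from a small loss alone.

**Pruned Networks.** Only the experts that are evaluated count. Suppose that the backbone chooses an expert index $a\in\{1,\dots,n\}$ for a slot $z$. It can replace $z_1$ by $a+1/(1+e^{-z_1})$, and a single Borel function can recover $(a,z)$ and apply $f_a$. Hence the pruning algorithm of [1], which keeps $k'$ experts in each of $L$ layers, obeys (1) with $N=Lk'$.

**Wider Slots.** If $r>d$, the number of tokens served can grow by the factor $r/d$. Such a factor is necessary, because the backbone can concatenate $\lfloor r/d\rfloor$ tokens in one slot.

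**Idea of the Proof.** We hold the $Nr$ slot coordinates fixed, one at a time. Once a slot is fixed, its expert returns a constant, so the next slot coordinate is computed by a plain program. Each step costs one dimension. We end with a surface on which all experts are constant while $md-Nr$ input coordinates move freely. At least $m-k$ tokens move on this surface, and their targets oscillate too quickly for the backbone to follow. The main difficulty is to make the surface large enough, uniformly over all weights, while keeping the mean loss on it essentially no larger than the mean loss on $\Omega$.

## 4 The Universality Threshold

In this section $X$ is uniform on $\Omega$.

**Theorem 2.** *Let $1\le q\le m$.*

*(a) Suppose that $N\le\lceil md/r\rceil+\lceil qd/r\rceil-2$. For every $s>md$ there is a Lipschitz map $F:\Omega\to[0,1]^{q\times d}$ such that every network $M$ of size at most $s$ with $N$ slots of width $r$ satisfies*
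$$\mathbb E\|M(X)-F(X)\|^2\ge2^{-s^c},$$
*where $c$ is an absolute constant.*

*(b) Let $m,d\ge2$. Consider a positional embedding followed by two residual Soft MoE layers, with $m-1$ and $q$ experts respectively, each a ReLU network with one hidden layer. The first $q$ output rows of such networks approximate every continuous $F:[0,1]^{m\times d}\to\mathbb R^{q\times d}$ arbitrarily well in $L^2$.*

*Hence, for $r=d\ge2$ and $m\ge2$, the least number of slots that permits universality with a backbone of bounded size is exactly $m+q-1$.*

The proof is in Appendix C.

**Reading and Writing.** It takes $m$ slots to read the input and $q$ slots to write the output. One slot can do both, by taking in the last unread token together with a code for the others. Part (a) shows that no further overlap is possible. The threshold is $m$ for one output token and $2m-1$ for sequence-to-sequence maps.

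**The Role of Mixing.** The construction in (b) uses no attention. Its first layer routes almost discretely. Its second layer mixes all the tokens, and each of its slots determines the whole input to the desired accuracy. Adding any fixed amount of attention, depth or dense computation cannot save a slot.

**Dense Transformers.** A tokenwise feedforward layer of unbounded width amounts to $m$ slots. So for $m\ge2$, a transformer of hidden dimension $d$ is not universal for sequence-to-sequence maps if only one of its feedforward layers may grow.

## 5 Related Work

**Mixture of Experts.** The closest work is [1], from which we take the question of what arbitrarily powerful Soft MoE experts can represent. Its theorem allows an arbitrary Lipschitz head but no residual path. We allow residual paths and bound the size of the head, so neither result implies the other. Results on granularity [5], structured tasks [6] and dense versus sparse layers [7] concern tokenwise routing to experts of restricted size or form. We know of no earlier tight bounds for deep networks that mix tokens before applying unrestricted experts.

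**Real-Valued Bottlenecks.** Wagstaff et al. [8] and Syed, Nambiar and Siegel [9] use topology to bound the latent dimension of set networks with one round of pooling. Krieg, Novak and Ullrich [10] show that linear bounds of this kind fail for adaptive continuous measurements. Abelson [11] proves dimension bounds for exact computation with smooth messages, and Vitushkin and Henkin [12] study linear superpositions with fixed smooth inner functions. Our bounds combine adaptivity, arbitrary Borel experts, unbounded weights and average-case error.

**Tame Geometry.** Khovanskii's theorem [16] has been used to bound VC dimension [18], to rule out fixed-size universal networks with standard activations [19], and to limit real-valued transformers [20]. Counting oscillations also underlies depth separations [21]. Those arguments require the whole network to have bounded complexity, which is our case $N=0$. Proposition 4 is what allows us to go past that case. Lemma 2 is a standard estimate of Vitushkin type [23].

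**Universal Approximation.** Theorem 2(b) follows the scheme of Yun et al. [13] and Kajitsuka and Sato [14]: quantize the tokens, identify the context, and look up the answer. Carrying one unquantized input beside a discrete code also appears in [10], where the idea is credited to Dolbeault. Cheng, Wang and Wang [15] find the least number of neurons in a universal feedforward network with an arbitrary activation. Their neurons are connected by affine maps, whereas our lower bound allows any nonlinear backbone of bounded size.

## 6 Discussion

**Limitations.** We use exact real arithmetic and worst-case targets. The frequency in Theorem 1 is exponential in a power of $s$. Some dependence of this kind is unavoidable, since a backbone of size $m\cdot\operatorname{poly}(d,\log\omega)$ approximates $H$ unaided. Our constructions use large weights and positional embeddings. We do not determine the threshold for uniform approximation with continuous experts, and we do not analyze training.

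**Conclusion.** Once experts are large, the number of slots sets the representation limits of a Soft MoE network with a fixed backbone. When slots have the token dimension, each slot serves one token of a hard tokenwise task, and $2m-1$ slots are necessary and sufficient for general sequence-to-sequence tasks, under the conditions of Theorems 1 and 2.

## A Surfaces on Which the Experts Are Constant

Put $P=md$ and identify $\Omega$ with $(0,1)^P$. The symbol $\Gamma$ denotes a quantity between $1$ and $2^{s^{O(1)}}$ that depends only on $s$ and may change from line to line. All implied constants are absolute. Cubes are axis-parallel, and $\operatorname{avg}_B$ is the Lebesgue average over $B$.

### A.1 Tame sets

Call a set *tame* if it equals $\{u:\Pi(u,z)=0\text{ for some }z\}$ for a plain program $\Pi$ of size $s^{O(1)}$. Call a function tame if its graph is.

Projections of tame sets are tame, as are unions and intersections of $s^{O(1)}$ of them. Using sign gates, any Boolean combination of equations and inequalities can be written as one equation. So a polynomial-size Boolean condition on the values of tame functions defines a tame set: one introduces the values as extra variables. The only recursive construction is in Proposition 4, where we track the size explicitly.

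We use the following case of Khovanskii's bound for Pfaffian functions ([16]; see [17, Section 3]).

**Fact.** *The common zero set in $\mathbb R^t$ of finitely many polynomials of bounded degree in $z_i$, $e^{z_i}$, $e^{-z_i^2}$ and $\operatorname{erf}z_i$, for $1\le i\le t$, has at most $2^{O(t^2)}$ connected components.*

**Lemma 1.** *A tame set is Borel, and it meets each axis-parallel line in at most $\Gamma$ intervals. Points count as intervals.*

*Proof.* Give each value of $\Pi$ a variable, and fix the signs of all these variables. There are at most $\Gamma$ choices. Each gate becomes an equation such as $b=e^a$, $ab=1$, $b^2=a$ or $b=\text{const}$. Each strict sign condition becomes $\pm az^2=1$ with a new variable $z$. Thus the set is a union of at most $\Gamma$ projections of closed sets as in the Fact. Restricting to a line adds linear equations. Finally, projections preserve connectedness. ∎

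For a subset $A$ of a cube $B\subset\mathbb R^n$ of side $\eta$, write $A^\rho=(A+[-\rho\eta,\rho\eta]^n)\cap B$.

**Lemma 2.** *If $A$ is tame, then $\operatorname{vol}(A^\rho\setminus A)\le\Gamma\rho\operatorname{vol}(B)$.*

*Proof.* Thicken $A$ inside $B$ along one coordinate at a time. Each step adds one variable and $O(n)$ gates, so all intermediate sets are tame. On each line in the current direction, at most $\Gamma$ intervals grow, each by at most $2\rho\eta$. Apply Fubini's theorem and sum over the $n\le s^{O(1)}$ directions. ∎

**Lemma 3.** *Let $0<\delta<1/2$. Suppose that a cube $B$ of side $\eta$ is partitioned into at most $\Gamma$ tame sets $A_0,A_1,\dots$, with $\operatorname{vol}(A_0)\le\delta\operatorname{vol}(B)$. For every Borel $\ell\ge0$ there is an open subcube $B'$ of side at least $\delta\eta/\Gamma$, contained in one $A_i$ with $i\ne0$, such that $\operatorname{avg}_{B'}\ell\le(1-2\delta)^{-1}\operatorname{avg}_B\ell$.*

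*Proof.* Cut $B$ into grid cubes of side $\rho\eta$. A cube that meets two parts lies in $\bigcup_i(A_i^\rho\setminus A_i)$. By Lemma 2, we can choose $\rho\ge\delta/\Gamma$ so that such cubes occupy at most a $\delta$ fraction of $B$. The cubes inside $A_0$ occupy at most another $\delta$ fraction. Among the remaining cubes, choose the one with the least average of $\ell$. ∎

Call a plain program *regular* at a point if it has no sign gates, and at that point its reciprocals have nonzero arguments and its square roots have positive arguments. This is an open condition. Where it holds, the program is smooth. By the chain rule, each first or second partial derivative is then computed by a program whose size is larger by at most a constant factor.

Now fix a pattern of signs for the values of any plain program. Replace each sign gate, each reciprocal of zero and each root of a nonpositive number by its constant value. We call the result a *branch*. At every input with that sign pattern, the branch is regular and agrees with the original program.

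### A.2 Fixing the slots

**Proposition 4.** *Consider a network of size at most $s$ with $N$ slots of width $r$. Let $0\le j\le N$ with $jr<P$, let $0<\delta\le1/2$, and let $\ell:\Omega\to[0,\infty)$ be Borel. There are a set $J$ of $P-jr$ coordinates, an open cube $B\subset\mathbb R^J$ of side $\eta\ge(\delta/\Gamma)^{4P}$, and a smooth map $\gamma:B\to\Omega$ such that:*

1. *$\gamma_i(u)=u_i$ for all $i\in J$;*
2. *the first $j$ slots are constant on $\gamma(B)$;*
3. *$\gamma$ and its first and second partial derivatives are tame, and $|\partial_a\gamma_i|\le2^P$ for all $a,i$;*
4. *$\operatorname{avg}_B\,\ell\circ\gamma\le(1+\delta)\int_\Omega\ell$.*

*Proof.* Put $\delta'=\delta/(14P)$. Start with the identity map on $\Omega$, and process the $jr$ slot coordinates in program order. After $\nu$ rounds we maintain the following invariants.

- Property 1 holds with $|J|=P-\nu$, and $|\partial_a\gamma_i|\le2^\nu$.
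- The first $\nu$ slot coordinates are constant on $\gamma(B)$.
- The set $\gamma(B)$ is the zero set of a plain program of size $O((\nu+1)s)$.
- There are $\nu$ plain programs $E_1,\dots,E_\nu$ of size $O(s)$ that, at every point of $\gamma(B)$, are regular, vanish, and have linearly independent gradients.

These invariants survive restriction to a subcube.

They also imply property 3, with one polynomial size bound for all $\nu$. The graph of $\gamma$ is $\{(u,X):X\in\gamma(B),\,X_J=u\}$, which is tame. By a dimension count, the common kernel of the differentials of the $E_i$ is the tangent space of $\gamma(B)$. A tangent vector is determined by its $J$-coordinates, so the Jacobian of $(E_i)$ in the other $\nu$ coordinates is invertible. Differentiating $E_i\circ\gamma=0$ once and twice therefore gives equations of size $s^{O(1)}$ that uniquely determine the first and second derivatives of $\gamma$.

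We now describe one round. Let $\sigma$ be the next slot coordinate. It depends only on expert calls whose slots are already constant. Replacing their outputs by constants gives a plain program that equals $\sigma$ on $\gamma(B)$.

*Step 1: make $\sigma$ smooth.* Partition $B$ by the sign pattern of this program at $\gamma(u)$. Apply Lemma 3 to $\ell\circ\gamma$, with parameter $\delta'$ and $A_0=\emptyset$. We obtain a cube $B_1$ of side $\eta_1$, and a branch $E$ that is regular and equals $\sigma$ on $\gamma(B_1)$. The function $\varphi=E\circ\gamma$ is smooth, and its first and second partial derivatives are tame.

*Step 2: control the slopes of the level sets.* Partition $B_1$ into $Z=\{\nabla\varphi=0\}$ and sets $U_a$ for $a\in J$. Here $U_a$ consists of the points outside $Z$ at which $a$ is the least index maximizing $|\partial_a\varphi|$. On $U_a$, the slopes $\kappa_b=\partial_b\varphi/\partial_a\varphi$ lie in $[-1,1]$.

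By Lemma 1, a line in direction $a$ meets each of the two sets $\{u\in U_a:\pm\partial_a\kappa_b>0\}$ in at most $\Gamma$ intervals. On each interval $\kappa_b$ is monotone, so $|\partial_a\kappa_b|$ has integral at most $2$ there. Hence
$$\int_{U_a}|\partial_a\kappa_b|\le\Gamma\operatorname{vol}(B_1)/\eta_1.$$
By Markov's inequality, for a suitable $L=\Gamma/\delta'$ the tame set
$$A_0=\bigcup_{a,b}\{u\in U_a:|\partial_a\kappa_b|>L/\eta_1\}$$
has volume at most $\delta'\operatorname{vol}(B_1)$. Lemma 3 gives a cube $B_2$ of side $\eta_2\le\eta_1$ inside $Z$ or inside some $U_a\setminus A_0$.

If $B_2\subseteq Z$, then $\sigma$ is already constant on $\gamma(B_2)$. In that case replace $E$ by the coordinate $X_a$ for any $a\in J$, so that $\varphi(u)=u_a$. In both cases we have, throughout $B_2$,
$$\partial_a\varphi\ne0,\qquad|\kappa_b|\le1,\qquad|\partial_a\kappa_b|\le L/\eta_2. \tag{2}$$

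*Step 3: choose a level set.* Write $B_2=W\times Y$, where $Y$ is the interval for coordinate $a$. Put $\theta=1/\lceil PL/\delta'\rceil$, and cut $W$ into open grid cubes of side $\theta\eta_2$. Let $Y'$ consist of the points of $Y$ at distance more than $\delta'\eta_2$ from its ends.

Fix a grid cube $V$ with center $v$, a point $w\in V$ and a height $y\in Y'$. Consider the differential equation
$$z'(t)=-\sum_{b\ne a}\kappa_b\big(v+t(w-v),z(t)\big)\,(w-v)_b,\qquad z(0)=y.$$
By (2), $|z'|\le P\theta\eta_2\le\delta'\eta_2$, so the solution exists and stays in $Y$ for $0\le t\le1$. The function $\varphi$ is constant along it. Thus $g_y(w):=z(1)$ is the unique point of $Y$ with $\varphi(w,g_y(w))=\varphi(v,y)$.

By the implicit function theorem, $g_y(w)$ is smooth in $(w,y)$, and $\partial_bg_y=-\kappa_b$. Differentiating the equation with respect to its initial value gives
$$\partial_yg_y(w)=\exp\Big(-\int_0^1\sum_{b\ne a}\partial_a\kappa_b\cdot(w-v)_b\,dt\Big)\ge e^{-P\theta L}\ge1-\delta'.$$
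The map $(w,y)\mapsto(w,g_y(w))$ is injective, so a change of variables yields
$$\int_{V\times Y}\ell\circ\gamma\ \ge\ (1-\delta')\int_{Y'}\int_V\ell\big(\gamma(w,g_y(w))\big)\,dw\,dy.$$
Sum over $V$ and use $|Y'|=(1-2\delta')|Y|$. For some $V$ and $y$, the map $\tilde\gamma(w)=\gamma(w,g_y(w))$ satisfies
$$\operatorname{avg}_V\,\ell\circ\tilde\gamma\le(1-3\delta')^{-1}\operatorname{avg}_{B_2}\ell\circ\gamma.$$

We take $\tilde\gamma:V\to\Omega$ as the new map. Its free coordinates are $J\setminus\{a\}$, and $\sigma$ is constant on its image. Since $|\partial_bg_y|\le1$, the derivative bound at most doubles. The new image is cut out of the old one by $X_J\in V\times Y$ and $E(X)=\varphi(v,y)$, which adds $O(s)$ gates. Finally, $E_{\nu+1}=E-\varphi(v,y)$ has nonzero derivative along $\partial_a\gamma$, whereas $E_1,\dots,E_\nu$ have zero derivative along it. So the gradients remain independent, and all invariants hold.

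Each round multiplies the side by at least $(\delta/\Gamma)^4$ and the average by at most $(1-7\delta')^{-1}$. There are fewer than $P$ rounds, and $(1-7P\delta')^{-1}\le1+\delta$. ∎

### A.3 Oscillation along the surface

For a set $S$ of input coordinates, let $\tau_S(X)=\sum_{i\in S}\operatorname{dist}(\omega X_i,\mathbb Z)^2$.

**Lemma 5.** *Let a smooth map $\gamma:B\to\Omega$ satisfy properties 1 and 3, and let $a\in S\cap J$. Let $Y\subset B$ be a segment in direction $a$, and let $g$ be a bounded tame real function on $Y$. For $\omega\ge1$ and real $\lambda\ne0$,*
$$\Big|\int_Yg\,\exp(\mathrm i\lambda\,\tau_S\circ\gamma)\,du_a\Big|\le\Gamma\sup|g|\,\big(|\lambda|^{-1/2}+\omega^{-1}\big).$$

*Proof.* Write $g=\int_0^{\sup|g|}(\mathbf 1[g>t]-\mathbf 1[g<-t])\,dt$. By Lemma 1, it suffices to treat $g=1$ on an arbitrary subsegment.

Let primes denote derivatives in $u_a$. By Lemma 1, the segment splits into at most $\Gamma$ intervals such that, on each of them, every $\gamma_i'$ and $\gamma_i''$ has constant sign, and the inequality
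$$\sum_{i\in S}|\gamma_i''|\le\omega \tag{3}$$
either always holds or always fails. On each interval, $\int|\gamma_i''|\le2^{P+1}$. So the intervals on which (3) fails have total length at most $\Gamma/\omega$.

On each remaining interval, every $\gamma_i$ is monotone with values in $(0,1)$. The integer $n_i$ nearest to $\omega\gamma_i$ therefore changes at most $\omega+1$ times. Cutting at these changes leaves at most $\Gamma\omega$ intervals. On each of them, since $\gamma_a'=1$,
$$(\tau_S\circ\gamma)''=2\omega^2\sum_{i\in S}(\gamma_i')^2+2\omega\sum_{i\in S}(\omega\gamma_i-n_i)\gamma_i''\ge2\omega^2-\omega^2=\omega^2.$$
Van der Corput's lemma [24, Chapter VIII, Proposition 2] states that $|\int e^{\mathrm i\psi}|\le8\Lambda^{-1/2}$ on any interval where the smooth real function $\psi$ has $|\psi''|\ge\Lambda$. Each of our intervals thus contributes at most $8/(\omega|\lambda|^{1/2})$. ∎

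## B Proof of Theorem 1

Let $\mu$ be the density of $X$. Write $\tau_i$ for $\tau_S$ when $S$ is the set of coordinates of token $i$. Then $\|H_i\|^2=1+\cos(2\omega\tau_i)$, where $H_i$ is row $i$ of $H$. Applying Lemma 5 with $\gamma$ the identity and $g=\mu$ gives
$$\big|\mathbb E\|H_i\|^2-1\big|\le\Gamma\omega^{-1/2}\le\varepsilon/(2m) \tag{4}$$
when $c$ is large enough. This proves the claim about $\mathbb E\|H\|^2$.

**Part (a).** We may assume that the left side of (1) is finite. Define
$$\Delta=\min_{|I|=k}\|M-H_I\|^2,\qquad\Theta=\|M-H\|^2-(1-\varepsilon)\Delta-(m-k).$$
We must show that $\mathbb E\Theta\ge-\varepsilon$.

Since $\sqrt\Delta\le\|M-H\|+\sqrt{2m}$ and $(1-\varepsilon)(a+b)^2\le a^2+b^2/\varepsilon$, we have $\Theta\ge-3m/\varepsilon$. Put $T=3m2^s/\varepsilon$, so that $\ell=\mu\Theta+T$ is nonnegative. The assumption $k<m$ means that $Nr<P$. Apply Proposition 4 to $\ell$, with $j=N$ and $\delta=\varepsilon/(2T)$. All experts return constants on $\gamma(B)$, so $M\circ\gamma$ is tame.

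Only $Nr$ coordinates lie outside $J$. Hence at most $k$ tokens have no coordinate in $J$. Choose a set $I$ of $k$ tokens that contains all of them. From $\Delta\le\|M-H_I\|^2$ we get
$$\Theta\ge\sum_{i\notin I}\Big(\varepsilon\|M_i\|^2-2\langle M_i,H_i\rangle+\|H_i\|^2-1\Big).$$
Let $g_i=M_{i1}\mathbf 1[|M_{i1}|\le3/\varepsilon]$. If $|M_{i1}|>3/\varepsilon$, then $\varepsilon\|M_i\|^2-2\langle M_i,H_i\rangle\ge0$. So in every case
$$\Theta\ge\sum_{i\notin I}\Big(\cos(2\omega\tau_i)-2\sqrt2\,g_i\cos(\omega\tau_i)\Big).$$

Each token $i\notin I$ has a coordinate in $J$. Multiply its term by $\mu$, compose with $\gamma$, and integrate along that coordinate first. The functions $\mu\circ\gamma$ and $(\mu g_i)\circ\gamma$ are tame and bounded by $\Gamma/\varepsilon$. Lemma 5 gives
$$\operatorname{avg}_B\,\ell\circ\gamma\ge T-\frac{\Gamma}{\varepsilon\eta\sqrt\omega}.$$
Here $\eta\ge(\varepsilon^2/\Gamma)^{4P}$. So for a large enough absolute $c$, the right side is at least $T-\varepsilon/2$. By property 4,
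$$\mathbb E\Theta+T=\int_\Omega\ell\ge(1-\delta)(T-\varepsilon/2)\ge T-\varepsilon.$$

**Part (b).** First we approximate $h$. On $[-R,R]$ with $R\ge2$, the function $\operatorname{dist}(\cdot,\mathbb Z)$ is computed exactly by $O(\log R)$ ReLUs, by composing tent maps [21]. Products of bounded numbers are computed to accuracy $\zeta$ by $O(\log(1/\zeta))$ ReLUs [22]. These give $\tau=\operatorname{dist}(\omega x,\mathbb Z^d)^2$ to accuracy $\zeta/\omega$. We then use
$$\cos(\omega\tau)=\cos\big(2\pi\operatorname{dist}(\omega\tau/2\pi,\mathbb Z)\big)$$
and a Taylor polynomial for the cosine on $[0,\pi]$. The result is a ReLU network $\tilde h$ of size $\operatorname{poly}(d,\log\omega)$ that is within $\varepsilon/(20m^2)$ of $h$ on $[0,1]^d$.

Choose distinct unit vectors $v_0,\dots,v_k\in\mathbb R^d$. Add $Rv_i$ to token $i$ for $i\le k$, and add $Rv_0$ to every other token. Use the router columns $\beta v_0,\dots,\beta v_k$, with experts $f_0=0$ and $f_i(z)=\tilde h(z-Rv_i)$.

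For large $R$, the following holds on the whole closed cube. For $1\le i\le k$, the logit of token $i$ and expert $i$ is strictly the largest in its row and in its column. Every other token has its strictly largest logit at expert $0$.

As $\beta\to\infty$, the output therefore converges uniformly to the matrix with rows $\tilde h(x_1),\dots,\tilde h(x_k),0,\dots,0$. For large $\beta$ it is within $\varepsilon/(10m)$ of $H_{\{1,\dots,k\}}$. By (4) and the bound $\|H\|\le\sqrt{2m}$, its error is at most $m-k+\varepsilon$. ∎

## C Proof of Theorem 2

### C.1 The lower bound

Put $Q=qd$ and $\tau=\tau_{\{1,\dots,P\}}$. Define the Lipschitz map $F_\omega:\Omega\to[0,1]^Q$ by
$$F_\omega(X)_b=2\operatorname{dist}\big(\omega^b\,\tau(X),\mathbb Z\big),\qquad b=1,\dots,Q.$$
We show that $F_\omega$ works for all sufficiently large $\omega$.

Let $M$ be a network as in (a). Clip its outputs to $[0,1]$. This adds $O(s)$ gates and does not increase the error. Put $j=\min\{N,\lceil P/r\rceil-1\}$. Then $jr<P$, and the last $N-j$ experts return $K=(N-j)r<Q$ numbers in total.

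Apply Proposition 4 with $\ell=\|M-F_\omega\|$ and $\delta=1/2$, so that $\eta\ge1/\Gamma$. By Fubini's theorem, some axis-parallel segment across $B$ has an average of $\ell\circ\gamma$ no larger than that of $B$. Parametrize it affinely by $t\in(0,1)$, and let $x(t)$ be its image under $\gamma$. Then
$$\int_0^1\|M(x(t))-F_\omega(x(t))\|\,dt\le\tfrac32\,\mathbb E\|M-F_\omega\|. \tag{5}$$

*The network stays in a thin set.* Replace the outputs of the first $j$ experts by their constant values. Treat the outputs of the other experts as free variables $z\in\mathbb R^K$. This gives a plain program $G(X,z)$. Every point $(t,M(x(t)))$ lies in the tame set
$$A=\{(t,G(x(t),z)):0<t<1,\ z\in\mathbb R^K\}\subseteq[0,1]^{1+Q}.$$
Passing to the branches of $G$ covers $A$ by finitely many smooth images of open subsets of $\mathbb R^{1+K}$. Since $K<Q$, the set $A$ has measure zero. By Lemma 2, $\operatorname{vol}(A^\rho)\le1/2$ for some $\rho=1/\Gamma$. Consequently
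$$\int_{[0,1]^{1+Q}}\operatorname{dist}(y,A)\,dy\ge\rho/2. \tag{6}$$

*The target fills the cube.* Let $\omega\to\infty$ along any sequence, with an arbitrary network chosen for each $\omega$. For $t$ uniform on $(0,1)$, consider the law of
$$\big(t,\ \omega\tau(x(t)),\ \dots,\ \omega^Q\tau(x(t))\big)\bmod1.$$
Its Fourier coefficient at a nonzero integer vector $(n_0,\dots,n_Q)$ is
$$\int_0^1e^{2\pi\mathrm in_0t}\,e^{\mathrm i\lambda\tau(x(t))}\,dt,\qquad\lambda=2\pi\sum_{b\ge1}n_b\omega^b.$$
If $n_1=\dots=n_Q=0$, the coefficient vanishes. Otherwise $|\lambda|\to\infty$. Integrating by parts and applying Lemma 5 to initial subsegments bounds the coefficient by
$$(1+2\pi|n_0|)\,\Gamma\eta^{-1}\big(|\lambda|^{-1/2}+\omega^{-1}\big),$$
which tends to zero.

By Weyl's criterion, these laws converge weakly to the uniform law on the torus. Hence the law of $(t,F_\omega(x(t)))$ converges weakly to the uniform law on $[0,1]^{1+Q}$. On a compact set, weak convergence is uniform over $1$-Lipschitz test functions. We may therefore test against $\operatorname{dist}(\cdot,A)$, although $A$ varies with $\omega$. By (6),
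$$\int_0^1\|M(x(t))-F_\omega(x(t))\|\,dt\ge\int_0^1\operatorname{dist}\big((t,F_\omega(x(t))),A\big)\,dt\ge\rho/2-o(1).$$

The sequence of networks was arbitrary. So by (5), for all large $\omega$, every such network has $\mathbb E\|M-F_\omega\|\ge\rho/4$. Jensen's inequality finishes the proof of (a). ∎

### C.2 The construction

Choose distinct unit vectors $v_1,\dots,v_{m-1}\in\mathbb R^d$, and put $v_m=v_1/2$. Let $V$ be the matrix with rows $v_i$. The positional embedding will be $RV$ for a large $R$. We design the second layer first.

*The second router.* Choose $u\in\mathbb R^d$ such that the numbers $\langle v_i,u\rangle$ are distinct. Put $\phi_j=jtu$ for $j=1,\dots,q$, where $t>0$ is small. Let $S_j(\cdot)$ denote slot $j$ for the router $(\phi_1,\dots,\phi_q)$. At the input $V$, its derivative with respect to token $i$ is
$$A_{ji}=D(V)_{ij}\big(\mathrm{Id}+(v_i-S_j(V))\phi_j^{\mathsf T}\big).$$
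This tends to $\mathrm{Id}/m$ as $t\to0$. Fix $t>0$ so that all the matrices $A_{ji}$ and $A_{j1}+A_{jm}$ are invertible.

The first $q$ rows of $C(V)$ also form an invertible matrix. Up to positive row factors, they form a Vandermonde matrix in the distinct numbers $e^{t\langle v_i,u\rangle}$.

*The codes.* Partition $[0,1]^d$ into small grid cells. For each $i<m$, assign a vector $c_i(a)\in\mathbb R^d$ to each cell $a$. For a tuple of cells $\mathbf a=(a_1,\dots,a_{m-1})$ and $\xi\in[-1,1]^d$, let $Z(\mathbf a,\xi)$ have rows
$$c_1(a_1),\ \dots,\ c_{m-1}(a_{m-1}),\ c_1(a_1)+\xi.$$
The differential of $S_j$ at $V$ sends this matrix to
$$(A_{j1}+A_{jm})c_1(a_1)+\sum_{1<i<m}A_{ji}c_i(a_i)+A_{jm}\xi. \tag{7}$$
At $\xi=0$, equality of (7) for two different tuples is a nontrivial linear condition on the codes. Choose codes that violate all these finitely many conditions. Then scale the codes up until, for every $j$, different tuples give disjoint images of $[-1,1]^d$ under (7).

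*The second experts.* The second layer uses the router $(\phi_1,\dots,\phi_q)/R$. On the input $W=RV+Z(\mathbf a,\xi)$, its slot $j$ is $R\,S_j(V+Z/R)$. As $R\to\infty$, this slot minus the constant $R\,S_j(V)$ converges to (7), uniformly together with its derivative in $\xi$.

Since $A_{jm}$ is invertible and $[-1,1]^d$ is convex, for large $R$ the slot is injective in $\xi$ for each $\mathbf a$. The images for different $\mathbf a$ remain disjoint. So each slot is a continuous injective function of $(\mathbf a,\xi)$ on a compact set. For large $R$, the matrix $C_q(W)$ formed by the first $q$ rows of the combine weights is also invertible for all $(\mathbf a,\xi)$.

Let $\hat X(\mathbf a,\xi)$ have the center of $a_i$ as row $i$, for $i<m$. Let its last row be the point of $[0,1]^d$ nearest to $\xi$ plus the center of $a_1$. Write $W_{\le q}$ for the first $q$ rows of $W$. Define expert $j$, at the slot produced by $(\mathbf a,\xi)$, to be row $j$ of
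$$C_q(W)^{-1}\big(F(\hat X(\mathbf a,\xi))-W_{\le q}\big).$$
This is a continuous function on a compact subset of $\mathbb R^d$. Extend it continuously by Tietze's theorem. The first $q$ rows of the residual second layer now form a continuous map $\Psi$ with
$$\Psi\big(RV+Z(\mathbf a,\xi)\big)=F\big(\hat X(\mathbf a,\xi)\big). \tag{8}$$

*The first layer.* Use the router $\beta(v_1,\dots,v_{m-1})$. We take $R$ above large enough that the following also holds for all $X\in[0,1]^{m\times d}$. For $i<m$, logit $(i,i)$ is strictly the largest in its row and column, and token $m$ has its strictly largest logit at expert $1$.

Shrink each cell slightly to a closed subcube. For $i<m$, choose a continuous $\tilde c_i:\mathbb R^d\to\mathbb R^d$ that equals $c_i(a)$ on the shrunken cell $a$ and has norm at most $\max_a\|c_i(a)\|$. Define expert $i$ by
$$f_i(Rv_i+x)=\tilde c_i(x)-x.$$
As $\beta\to\infty$, the output of the residual first layer converges uniformly to $RV$ plus the matrix with rows
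$$\tilde c_1(x_1),\ \dots,\ \tilde c_{m-1}(x_{m-1}),\ \tilde c_1(x_1)+x_m-x_1.$$

*The error.* Suppose that each $x_i$ with $i<m$ lies in a shrunken cell $a_i$. Then this limit is $RV+Z(\mathbf a,x_m-x_1)$. By (8), the limiting network outputs $F(\hat X)$, and every row of $\hat X$ is within one cell diameter of the corresponding row of $X$.

On the remaining inputs, the limit lies in a compact set that does not depend on the shrinking. So the output there is bounded independently of the shrinking.

We now fix the parameters in order. Choose the grid using the uniform continuity of $F$. Then choose the codes, $R$ and $\Psi$. Shrink the cells so little that the remaining inputs contribute negligibly, and take $\beta$ large. The $L^2$ error can thus be made arbitrarily small.

Finally, all slots range over compact sets. Replace each continuous expert by a ReLU network with one hidden layer that approximates it uniformly on a neighborhood of its slot range. By continuity, the output changes by an arbitrarily small amount. This proves (b). ∎
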